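# Rates of convergence in relative entropy for Hastings and Metropolis algorithms

Claude

*Autonomous unpublished manuscript*

We find the exact geometric rate at which a Hastings algorithm on $\mathbb R^d$ reduces relative entropy, uniformly over initial distributions. We assume that the candidate and target densities are bounded and that the target $\pi$ has a moment of some positive order. The rate is the largest of three numbers: the square of the $L^2$ rate, the largest holding probability, and the drift rate of $-\log\pi$. For irreducible aperiodic chains this gives a necessary and sufficient condition for geometric convergence in entropy. When the condition fails, convergence can be arbitrarily slow.

For random walk Metropolis algorithms whose densities are bounded, and locally bounded away from zero, the condition is that in the tails a candidate should halve $-\log\pi$ with probability bounded below. This is equivalent to a modified log-Sobolev inequality, and it forces doubly exponential tails. In contrast, for a smooth strongly log-concave target with condition number $\kappa$, a suitably scaled Langevin candidate reduces entropy by a factor $1-c/(\kappa d)$ at every step.

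## 1. Hastings and Metropolis algorithms and relative entropy

Let $\pi$ be a probability density on $\mathbb R^d$; we use the same letter for its distribution. Let $Q(x,\cdot)$ be a candidate kernel with density $q(x,y)$, apart from a possible atom at $x$. The Hastings chain $(X_n)$ moves on $\{\pi>0\}$ with kernel

$$P(x,A)=r(x)\mathbf 1_A(x)+\int_Ap(x,y)\,dy,\qquad p(x,y)=\min\Big\{q(x,y),\frac{\pi(y)q(y,x)}{\pi(x)}\Big\},\tag{1}$$

where $r(x)=1-\int p(x,y)\,dy$. It is reversible with respect to $\pi$.

Mengersen and Tweedie [15] asked when this chain converges geometrically in total variation, and how fast. For independent candidates they showed that $q/\pi$ must be bounded below. For random walk candidates on $\mathbb R$ they showed, under regularity conditions, that the dividing line is an exponential tail for $\pi$. They also found that a drift inequality can give the true rate for a stochastically monotone chain (see [13]), although the general bounds were very conservative.

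We answer the same two questions for the relative entropy

$$H(\mu)=\int\log\frac{d\mu}{d\pi}\,d\mu .$$

Put

$$\eta_n=\sup_{0<H(\mu)<\infty}\frac{H(\mu P^n)}{H(\mu)},\qquad \rho_H=\lim_{n\to\infty}\eta_n^{1/n}.\tag{2}$$

The sequence $\eta_n\le1$ is submultiplicative. Thus $\rho_H$ is the infimum of those $\rho$ for which, with some finite $R$, we have $H(\mu P^n)\le R\rho^nH(\mu)$ for all $\mu$ and $n$. We call the chain *geometrically ergodic in entropy* if $\rho_H<1$.

Our standing condition is the following.

> **(A)** The functions $\pi$ and $q$ are bounded, and $\int\pi(x)^\theta dx<\infty$ for some $\theta\in(0,1)$.

By Hölder's inequality, the last requirement holds whenever $\pi$ has a moment of some positive order. Define

$$V(x)=1+\log\frac{\sup\pi}{\pi(x)} .$$

Three numbers enter the answer. The first is $\rho_2$, the spectral radius of $P$ on the mean-zero subspace $L_0^2(\pi)$. The second is $r_*=\operatorname{ess\,sup}r$. The third is the drift rate of $V$:

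$$\lambda_n=\inf\{\lambda\ge0:\ P^nV\le\lambda V+b\ \ \pi\text{-a.e. for some }b<\infty\},\qquad\lambda_*=\lim_{n\to\infty}\lambda_n^{1/n}.\tag{3}$$

The $\lambda_n$ are submultiplicative, and Section 3 shows that they are finite under (A).

**Theorem 1.1.** *For every Hastings algorithm satisfying* (A),

$$\rho_H=\max\{\rho_2^2,\ r_*,\ \lambda_*\}.\tag{4}$$

*If the chain is also $\pi$-irreducible and aperiodic, then exactly one of the following holds.*

(i) *Both $r_*<1$ and $\lambda_*<1$, and the chain is geometrically ergodic in entropy.*

(ii) *For every $n$ and $t>0$, we have $\sup\{H(\mu P^n):H(\mu)\le t\}=t$. Moreover, for every sequence $\varepsilon_n\to0$ there is $\mu$ with $H(\mu)\le1$ and $H(\mu P^n)\ge\varepsilon_n$ for all large $n$.*

The drift criterion for ordinary geometric ergodicity requires a search for a test function. In entropy the test function is prescribed. Its drift rate enters (4) without loss, and without any assumption of monotonicity.

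Geometric ergodicity in total variation was taken further in [17], [11] and [12]. Sharp dimension dependence of spectral gaps and $\chi^2$ bounds is obtained in [2], [3] and [16]. Such bounds control entropy for initial densities in $L^2(\pi)$, but they do not imply $\rho_H<1$, as Example 1 shows. Entropy contraction is known for Doeblin chains [10] and, under convexity or log-Sobolev assumptions, for some samplers without rejection [4, 9]. For finite reversible chains, $\rho_H=\rho_2^2$ [14]. We know of no earlier necessary and sufficient condition, or formula for $\rho_H$, for general Hastings chains.

Section 2 proves a formula for $\rho_H$ that holds for all Markov chains, and Section 3 deduces Theorem 1.1. Section 4 turns it into a one-step criterion for the random walk Metropolis algorithm in any dimension. Section 5 gives a bound with explicit dimension dependence for Langevin candidates.

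We use two elementary inequalities throughout:

$$H(\mu)\ge\mu(B)\log\frac1{\pi(B)}-\log2,\tag{5}$$

$$H\Big(\sum_jw_j\mu_j\Big)\ge\sum_jw_jH(\mu_j)-\sum_jw_j\log\frac1{w_j}.\tag{6}$$

The first is data processing for the partition $\{B,B^c\}$. The second, for probability weights $w_j$, holds because the mixture dominates each $w_j\mu_j$.

## 2. Rates in entropy: general Markov chains

In this section $P$ is any Markov kernel on a standard Borel space, with invariant probability $\pi$. Reversibility is not needed. Let $T$ be the adjoint kernel, so that $\mu=f\pi$ gives $\mu P=(Tf)\pi$. We write

$$H(f)=\pi(\varphi(f)),\qquad\varphi(t)=t\log t-t+1,$$

and use $\|P\|$ for the norm on $L_0^2(\pi)$.

Contraction at large entropy is measured by

$$\delta_n=\inf\{\delta\ge0:\ \text{for some }b<\infty,\ H(\mu P^n)\le\delta H(\mu)+b\text{ whenever }H(\mu)<\infty\}.$$

These numbers are submultiplicative and satisfy $\delta_n\le\eta_n$. Put

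$$\rho_\infty=\lim_n\delta_n^{1/n}=\inf_n\delta_n^{1/n}.$$

Our task is to remove the defect $b$ without changing the exponential rate. The analogous qualitative step for log-Sobolev inequalities is Rothaus's lemma (see [5]). Here we follow the mass of a density lying above each level, through

$$E_g(u)=\pi((g-u)_+).$$

Representations of entropy by these functions are standard [18], and the connection between entropy contraction and the spreading of sets goes back to [1].

In the two lemmas we assume that, for some $0<\delta<1$ and $b\ge0$,

$$H(\mu P)\le\delta H(\mu)+b\quad\text{for all }\mu.\tag{7}$$

**Lemma 2.1.** *If $1<u\le w$, $0\le g\le w$ and $\pi(g)\le1$, then*

$$E_{Tg}(u)\le\frac{\delta\log w+b+1}{\log u}\,\pi(g).$$

*Proof.* We may suppose that $M=\pi(g)>0$. Let $\nu=g\pi/M$ and $B=\{Tg>u\}$. Then $H(\nu)\le\log(w/M)$ and $\pi(B)\le M/u$. By (5) and (7),

$$\nu P(B)\le\frac{\delta\log(w/M)+b+1}{\log(u/M)}\le\frac{\delta\log w+b+1}{\log u}.$$

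The second inequality uses $M\le1$ and $u\le w$. Finally, $E_{Tg}(u)\le M\,\nu P(B)$. $\square$

For $g\ge0$ define

$$\mathcal N(g)=\pi(g)+\int_1^\infty E_g(u)\frac{du}u=\pi\big(g+\varphi(g)\mathbf 1_{\{g>1\}}\big).$$

**Lemma 2.2.** *Let $J=\lceil\log_2(1/\delta)\rceil$ and $K=(J+1)^2e^{2(b+1)/\delta}$. If $g\ge0$ and $\pi(g)\le1$, then*

$$\mathcal N\big((Tg-K)_+\big)\le16\,\delta J\,\mathcal N(g).$$

*Proof.* Put $u_0=e^{(b+1)/\delta}$. For $u\ge u_0$, decompose

$$g=g\wedge u+\sum_{j=0}^{J-1}s_j+\big(g-u^{2^J}\big)_+,\qquad s_j=\big(g\wedge u^{2^{j+1}}-u^{2^j}\big)_+ .$$

We have $\pi(s_j)\le E_g(u^{2^j})$. Lemma 2.1 applies to $s_j$ with a factor at most $\delta(2^{j+1}+1)\le3\delta2^j$. Since $T(g\wedge u)\le u$, we obtain

$$E_{Tg}((J+1)u)\le3\delta\sum_{j=0}^{J-1}2^jE_g\big(u^{2^j}\big)+E_g\big(u^{2^J}\big).$$

A change of variable gives $\int_{u_0}^\infty E_g(u^{2^j})\,du/u\le2^{-j}\mathcal N(g)$. Since $\sqrt K=(J+1)u_0$, it follows that

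$$\int_{\sqrt K}^\infty E_{Tg}(u)\frac{du}u\le(3\delta J+2^{-J})\mathcal N(g)\le4\delta J\,\mathcal N(g).$$

Now $E_{Tg}$ is decreasing and $\log K\ge1$, so

$$\mathcal N\big((Tg-K)_+\big)\le(1+\log K)E_{Tg}(K)+\int_K^\infty E_{Tg}(u)\frac{du}u\le4\int_{\sqrt K}^\infty E_{Tg}(u)\frac{du}u .\qquad\square$$

The loss in passing from $\delta$ to $16\delta J$ is only logarithmic. This is why the next result is an equality.

**Theorem 2.3.** *For every Markov kernel with an invariant probability,*

$$\rho_H=\max\{\rho_2^2,\rho_\infty\}.$$

*Proof.* Testing (2) on $1+\varepsilon g$, with $g$ bounded and of mean zero, gives the familiar inequality $\eta_n\ge\|P^n\|^2$. Together with $\eta_n\ge\delta_n$, this proves the lower bound.

For the upper bound, suppose that $\max\{\rho_2^2,\rho_\infty\}<\rho_1<\rho<1$. Choose $N$ large, and put $\delta=\rho_1^N$ and $\tau=\rho^N$. Then $P^N$ satisfies (7) for some $b$, and

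$$\|P^N\|^2\le\tau,\qquad16\delta J\le\tau .$$

Let $K$ be as in Lemma 2.2. For a density $f$ with $H=H(f)<\infty$, define

$$g_0=(f-2)_+,\qquad l_0=f\wedge2,\qquad g_{j+1}=(T^Ng_j-K)_+,\qquad l_{j+1}=(T^Ng_j)\wedge K .$$

Then $\pi(g_j)\le1$, and by induction

$$T^{Nk}f=g_k+G_k,\qquad G_k=\sum_{j=0}^kT^{N(k-j)}l_j .$$

We have $\varphi(t)\ge(t\wedge2-1)^2/4$ and $\varphi(t)\ge(t-2)_+\log2$. Hence $\operatorname{Var}l_0\le4H$ and $\mathcal N(g_0)\le3H$. Lemma 2.2 now gives

$$\mathcal N(g_j)\le3\tau^jH,\qquad\operatorname{Var}l_{j+1}\le K\pi(g_j)\le3K\tau^jH .$$

By the triangle inequality in $L^2_0(\pi)$,

$$\operatorname{Var}G_k\le\big(2+k\sqrt{3K/\tau}\big)^2\tau^kH .$$

For all numbers $G,g\ge0$,

$$\varphi(G+g)\le4(G-1)^2+2\big(g+\varphi(g)\mathbf 1_{\{g>1\}}\big).$$

When $g\le1$, this follows from $\varphi(t)\le(t-1)^2$. When $g>1$, use $2\varphi(G+g)\le\varphi(2G)+\varphi(2g)$, together with $\varphi(2G)\le8(G-1)^2+2$ and $\varphi(2g)=2\varphi(g)+2g\log2-1$.

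Also $\pi((G_k-1)^2)=\operatorname{Var}G_k+\pi(g_k)^2\le\operatorname{Var}G_k+\mathcal N(g_k)$. Therefore

$$H(T^{Nk}f)\le\Big[4\big(2+k\sqrt{3K/\tau}\big)^2+18\Big]\tau^kH(f).\tag{8}$$

Letting $k\to\infty$ gives $\rho_H\le\rho$. $\square$

Contraction in a single step has a similar description.

**Theorem 2.4.** *We have $\eta_1<1$ if and only if $\|P\|<1$ and $\delta_1<1$.*

*Proof.* Necessity was shown above. For sufficiency, let $H(f)<\infty$ and put $\Delta=H(f)-H(Tf)$. For a finite measure $\nu$, write

$$\operatorname{Ent}_\nu(f)=\inf_{c>0}\int c\,\varphi(f/c)\,d\nu .$$

The infimum is attained at the mean of $f$. By invariance,

$$\Delta=\int\operatorname{Ent}_{T(x,\cdot)}(f)\,\pi(dx).\tag{9}$$

Since $\varphi(t)\ge(\sqrt t-1)^2$, the integrand is at least the variance of $\sqrt f$ under $T(x,\cdot)$. Hence

$$\Delta\ge(1-\|P\|^2)\operatorname{Var}\sqrt f\ge\tfrac12(1-\|P\|^2)\,\pi\big((\sqrt f-1)^2\big).\tag{10}$$

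Take $\delta$ and $b$ satisfying (7). Choose $k>1$ and $u_0>1$ so that $\gamma=\delta k+(b+1)/\log u_0<1$. For $u\ge u_0$, Lemma 2.1 applied to $(f\wedge u^k-u)_+$ gives

$$E_{Tf}(2u)\le\gamma E_f(u)+(1-\gamma)E_f(u^k).$$

Consequently

$$\int_{2u_0}^\infty E_{Tf}(u)\frac{du}u\le\gamma'H(f),\qquad\gamma'=\gamma+\frac{1-\gamma}k<1 .$$

The difference between $H(Tf)$ and this integral is $\pi(\tilde\varphi(Tf))$, where $\tilde\varphi$ agrees with $\varphi$ on $[0,2u_0]$ and continues along its tangent. This function is convex and at most $C(\sqrt t-1)^2$. Jensen's inequality and (10) bound the difference by $C'\Delta$. Thus $H(f)-\Delta\le\gamma'H(f)+C'\Delta$, so that $\Delta\ge(1-\gamma')H(f)/(1+C')$. $\square$

When contraction fails at large entropy, it fails at every level.

**Theorem 2.5.** *If $\rho_\infty=1$, then both assertions of Theorem 1.1(ii) hold.*

*Proof.* Here $\delta_n=1$ for every $n$. For fixed $n$, we can therefore find laws $\nu$ of finite entropy with $H(\nu)\to\infty$ and $H(\nu P^n)/H(\nu)\to1$. Put $w=t/H(\nu)$ and $\mu=(1-w)\pi+w\nu$. Convexity gives $H(\mu)\le t$, while (6) gives

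$$H(\mu P^n)\ge wH(\nu P^n)+w\log w+(1-w)\log(1-w)\longrightarrow t.\tag{11}$$

Next choose $n_1<n_2<\cdots$ with $\varepsilon_n\le2^{-j-1}$ for $n\ge n_j$. Choose $\nu_j$ with $H(\nu_j)\ge1$ so that the lower bound in (11), with $n=n_{j+1}$ and $w=w_j=2^{-j}/H(\nu_j)$, is at least $2^{-j-1}$. Let

$$\mu=\sum_{j\ge1}w_j\nu_j+\Big(1-\sum_{j\ge1}w_j\Big)\pi .$$

Then $H(\mu)\le1$. The inequality in (11) needs only $\mu\ge w_j\nu_j$. Since entropy decreases with time, $H(\mu P^n)\ge2^{-j-1}\ge\varepsilon_n$ for $n_j\le n\le n_{j+1}$. $\square$

## 3. Rates in entropy: Hastings algorithms

We return to (1). A law can have large entropy because it is sharply concentrated, or because it lies where $\pi$ is small. The next lemma shows that these two sources of entropy decay at rates $r_*$ and $\lambda_*$.

**Lemma 3.1.** *Every Hastings chain satisfies $\delta_n\ge r_*^n$ and $\rho_2\ge r_*$. Under* (A),

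$$\rho_\infty=\max\{r_*,\lambda_*\},\qquad\delta_n\le\frac{\max\{r_*^n,\lambda_n\}}{1-\theta}.\tag{12}$$

*Proof.* Let $0\le s<r_*$, and take sets $B\subseteq\{r>s\}$ with $0<\pi(B)\to0$. The law $\mu=\pi(\cdot\mid B)$ has entropy $\log(1/\pi(B))$, and $\mu P^n(B)\ge s^n$. Thus (5) gives $\delta_n\ge s^n$. The test functions $\mathbf 1_B-\pi(B)$ give $\rho_2\ge s$.

Now assume (A), and put $\bar q=\sup q$. For a law $\mu$ with Lebesgue density $g$, define

$$W(\mu)=\int g\,(V+\log_+g)\,dx .$$

Young's inequality gives $g\log_-g\le\theta gV+e^{-\theta V}$, and the last term is integrable. Hence, with $C$ independent of $\mu$,

$$(1-\theta)W(\mu)-C\le H(\mu)\le W(\mu)+C.\tag{13}$$

By induction from (1),

$$P^n(x,A)=r(x)^n\mathbf 1_A(x)+\int_Ak_n(x,y)\,dy,\qquad0\le k_n\le n\bar q.\tag{14}$$

So $\mu P^n$ has density $g_n=r^ng+k$, with $0\le k\le n\bar q$. We have $\log_+g_n\le\log_+g+\log(1+n\bar q)$ and $k\log_+g_n\le n\bar q\,g_n$. It follows that

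$$\int g_n\log_+g_n\le r_*^n\int g\log_+g+\log(1+n\bar q)+n\bar q .$$

For each $\lambda>\lambda_n$, we conclude that $W(\mu P^n)\le\max\{r_*^n,\lambda\}W(\mu)+C'$. With (13), this proves the inequality in (12).

It remains to show that $\lambda_*\le\rho_\infty$. Fix $x$ with $a=1-r(x)>0$, and let $\nu_x$ have density $p(x,\cdot)/a$. Reversibility gives

$$\frac{p(x,y)}{\pi(y)}=\frac{p(y,x)}{\pi(x)}\le\frac{\bar q}{\pi(x)} .$$

Therefore $aH(\nu_x)\le a\log[\bar q/(a\pi(x))]\le V(x)+C$. For $j\ge0$ and $\delta>\delta_j$, where $\delta_0=1$, the lower bound in (13) yields

$$\int p(x,y)P^jV(y)\,dy\le\frac{a\,[H(\nu_xP^j)+C]}{1-\theta}\le\frac{\delta V(x)+C'}{1-\theta},$$

with $C'$ independent of $x$. Decomposing $P^nV(x)$ at the first accepted move gives

$$\lambda_n\le r_*^n+\frac1{1-\theta}\sum_{j=0}^{n-1}r_*^{\,n-1-j}\delta_j .$$

In particular $\lambda_n<\infty$. Since $r_*\le\rho_\infty$, taking $n$th roots gives $\lambda_*\le\rho_\infty$. $\square$

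*Proof of Theorem 1.1.* Formula (4) follows from Theorem 2.3 and Lemma 3.1. If $\max\{r_*,\lambda_*\}=1$, Theorem 2.5 gives (ii).

Suppose instead that $r_*<1$ and $\lambda_*<1$. We must show that $\rho_2<1$, which we do by the usual passage from drift to the essential spectrum (compare [20]). Choose $n$, $\lambda<1$ and $v$ so that $P^nV\le\lambda V$ almost everywhere outside $C=\{V\le v\}$. Write

$$P^n=\mathbf 1_Cr^n+\mathbf 1_{C^c}P^n\mathbf 1_{C^c}+\mathcal K .$$

The first two terms act on orthogonal subspaces of $L^2(\pi)$. The first has norm at most $r_*^n$. The second is self-adjoint, and Schur's test with the function $V$ bounds its norm by $\lambda$.

The kernel of $\mathcal K$ with respect to $\pi$ is $k_n(x,y)/\pi(y)$, restricted to pairs with $x\in C$ or $y\in C$. It is symmetric, and by (14) it is bounded when $y\in C$. It is therefore bounded, and $\mathcal K$ is compact.

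Thus the essential spectral radius of $P$ is less than one. Irreducibility and aperiodicity exclude the eigenvalues $\pm1$ on $L^2_0(\pi)$, so $\rho_2<1$. $\square$

In examples, $\lambda_*$ can often be read off from one step. If $V$ is essentially unbounded, then

$$\frac{PV(x)}{V(x)}\to\lambda>0\ \text{ as }V(x)\to\infty\quad\Longrightarrow\quad\lambda_*=\lambda.\tag{15}$$

Indeed, $(\lambda-\varepsilon)V-b\le PV\le(\lambda+\varepsilon)V+b$ for a suitable $b$, and both inequalities can be iterated.

For independent candidates we need neither (A) nor a limit.

**Theorem 3.2.** *Let $q(x,y)=q(y)$, and let $\beta$ be the $\pi$-essential infimum of $q/\pi$. Then $\eta_n=(1-\beta)^n$ for every $n$. If $\beta=0$, the assertions of Theorem 1.1(ii) hold.*

*Proof.* As in [15], $P(x,\cdot)\ge\beta\pi$ for almost every $x$. Hence $P=\beta\pi+(1-\beta)R$ with $R$ preserving $\pi$, and convexity gives $\eta_1\le1-\beta$. Conversely, $1-r(x)\le q(x)/\pi(x)$, so $\eta_n\ge\delta_n\ge r_*^n\ge(1-\beta)^n$. The last assertion follows from Theorem 2.5. $\square$

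The upper bound is a case of the classical Doeblin estimate [10], and $1-\beta$ is also the exact rate in total variation [19]. For independent candidates the two kinds of geometric ergodicity therefore coincide. For random walk candidates they do not.

## 4. Convergence in entropy of Metropolis algorithms

A geometrically ergodic chain with uniformly tight increments has a target with an exponential moment [15, 12]. Entropy imposes a much stronger restriction.

**Theorem 4.1.** *Let $P$ be any Markov kernel on $\mathbb R^d$ with invariant probability $\pi$. Suppose that*

$$\sup_xP(x,\{y:|y-x|>D\})\to0\quad\text{as }D\to\infty .$$

*If $\rho_\infty<1$, and in particular if $\rho_H<1$, then for some $c>0$ and all large $t$,*

$$\pi(|x|>t)\le\exp(-e^{ct}).$$

*Proof.* Put $\Lambda(t)=-\log\pi(|x|>t)$, which we may assume finite. Choose $n$ with $\delta_n<1/8$. Then choose $D$ so that $|X_n-X_0|\le D$ with probability at least $1/2$ from every starting point.

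Start from $\pi$ conditioned on $\{|x|>t\}$. Applying (5) with $B=\{|x|>t-D\}$ gives

$$\tfrac12\Lambda(t-D)-\log2\le\tfrac18\Lambda(t)+b .$$

Since $\Lambda(t)\to\infty$, we have $\Lambda(t)\ge2\Lambda(t-D)$ for all large $t$. $\square$

Now take $q(x,y)=q(y-x)=q(x-y)$. A candidate is accepted with probability $e^{-(V(y)-V(x))_+}$. Since $ue^{-u}\le1/e$,

$$0\le PV(x)-\int q(y-x)\min\{V(x),V(y)\}\,dy\le1/e.\tag{16}$$

So only the downhill candidates matter to the drift of $V$. The resulting criterion needs no continuity, convexity or condition on the contours of $\pi$.

**Theorem 4.2.** *Let the symmetric increment density $q$ and the target $\pi$ on $\mathbb R^d$ be bounded, and bounded away from zero on bounded sets. For the Metropolis algorithm the following are equivalent.*

(i) *The chain is geometrically ergodic in entropy.*

(ii) *A single step contracts entropy, that is, $\eta_1<1$.*

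(iii) *The modified log-Sobolev inequality holds: for some $c>0$,*

$$cH(f)\le\pi\big((f-Pf)\log f\big)$$

*for all densities $f$, relative to $\pi$, that are bounded above and away from zero.*

(iv) *There are $\varepsilon>0$ and $R<\infty$ such that*

$$Q\big(x,\{y:V(y)\le\tfrac12V(x)\}\big)\ge\varepsilon\quad\text{for almost every }|x|>R.\tag{17}$$

*These conditions imply $V(x)\ge ce^{c|x|}$ almost everywhere, for some $c>0$. If they fail, the assertions of Theorem 1.1(ii) hold.*

*Proof.* We show that (iv) implies (ii), that (ii) implies (i) and (iii), that either of these implies $\rho_\infty<1$, and that $\rho_\infty<1$ implies (iv). The last assertion then follows from Theorem 2.5.

Assume (iv), and choose $D$ with $\int_{|z|>D}q<\varepsilon$. The function $v(t)=\operatorname{ess\,inf}_{|x|>t}V(x)$ satisfies $v(t)\ge2v(t-D)$ for $t\ge R$. This proves the lower bound on $V$, and shows that (A) holds for every $\theta\in(0,1)$.

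The acceptance probability is at least $\varepsilon$ for almost every $|x|>R$. On $|x|\le R$ it is bounded below by the assumptions on $q$ and $\pi$. So $r_*<1$. By (16), $\lambda_1\le1-\varepsilon/2$. Letting $\theta\downarrow0$ in (12) gives $\delta_1<1$. Since $p>0$ everywhere, the chain is irreducible and aperiodic, and Theorem 1.1 gives $\|P\|=\rho_2<1$. Theorem 2.4 now gives (ii).

Clearly (ii) implies (i), and (i) implies $\rho_\infty<1$. Also $H(Pf)\ge\pi(Pf\cdot\log f)$, so

$$H(f)-H(Pf)\le\pi\big((f-Pf)\log f\big).$$

Thus (ii) implies (iii).

Assume (iii). Differentiation along the semigroup $e^{t(P-I)}$ gives $H(\mu e^{P-I})\le e^{-c}H(\mu)$ for the densities in (iii). Truncation and lower semicontinuity extend this to all $\mu$. Apply (6) with the Poisson weights $w_j=e^{-1}/j!$. Since $H(\mu P^j)$ decreases in $j$,

$$\Big(\sum_{j\le n}w_j\Big)H(\mu P^n)\le e^{-c}H(\mu)+C .$$

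Hence $\delta_n<1$ for large $n$, and $\rho_\infty<1$.

Finally assume $\rho_\infty<1$. Theorem 4.1 supplies (A), so $r_*<1$ and $\lambda_*<1$ by Lemma 3.1. For almost every $x$,

$$1-r_*\le\int p(x,y)\,dy\le\frac{(q*\pi)(x)}{\pi(x)} .$$

The convolution of two square-integrable functions vanishes at infinity. So $V(x)\to\infty$ as $|x|\to\infty$, outside a null set. We can therefore choose $n$ and $R$ with $P^nV(x)\le V(x)/4$ for almost every $|x|>R$.

For such $x$, Markov's inequality gives $V(X_n)\le V(x)/2$ with probability at least $1/2$. Choose $D$ so that $|X_n-x|>D$ has probability at most $1/4$ for every $x$. The set

$$B_x=\{y:|y-x|\le D,\ V(y)\le V(x)/2\}$$

then satisfies $P^n(x,B_x)\ge1/4$. It does not contain $x$, so by (14) its Lebesgue measure is at least $1/(4n\bar q)$. Since $q$ is bounded below on $|z|\le D$, (17) follows. $\square$

For background on (iii), see [7]. The equivalence with (ii) uses the structure of the algorithm: for general chains the two constants are not comparable [8].

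On the line we obtain a dichotomy like that of [15, Theorem 3.4], with one more logarithm and with the rate identified.

**Theorem 4.3.** *Under the assumptions of Theorem 4.2 with $d=1$, suppose that $V$ is differentiable for large $|x|$ and that*

$$\operatorname{sgn}(x)\,\frac d{dx}\log V(x)\to\gamma\in[0,\infty]\quad\text{as }|x|\to\infty .$$

*Then the chain is geometrically ergodic in entropy if and only if $\gamma>0$, and*

$$\rho_H=\max\Big\{\rho_2^2,\ r_*,\ \frac12+\int_0^\infty q(z)e^{-\gamma z}dz\Big\}.\tag{18}$$

*Proof.* If $\gamma=0$, then $\log V(x)=o(|x|)$. By Theorem 4.2, both sides of (18) equal one.

If $\gamma>0$, then (A) holds. For $z\ne0$ we have $V(x+z)/V(x)\to e^{\pm\gamma z}$ as $x\to\pm\infty$, which gives (17). By (16) and dominated convergence, $PV/V$ tends to the third term in (18). Now apply (15) and Theorem 1.1. $\square$

**Example 1** (Normal target and normal candidates). Example 3 of [15] compares two candidates for $\pi=N(0,1)$. Both give geometrically ergodic chains.

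The first is $N(x,1)$. Here $\gamma=0$, so entropy can decay arbitrarily slowly. Slow decay already occurs for an overdispersed start, such as a $t$-distribution $\mu$ with $k>2$ degrees of freedom, which has finite entropy. With $B=\{|y|>n\}$ we have

$$s=\mu P^n(B)\ge\tfrac12\mu(|x|>3n)\ge cn^{-k},\qquad\pi(B)\le e^{-n^2/2}.$$

By Jensen's inequality, for large $n$,

$$H(\mu P^n)\ge\pi(B)\,\varphi\big(s/\pi(B)\big)\ge c'n^{2-k}.$$

The second is $N(x/2,1)$, with acceptance probability $1\wedge e^{(x^2-y^2)/8}$. Writing $y=x/2+\xi$, we have $y^2-x^2\le4\xi^2/3$, so $r_*\le1/6$. Also $V=1+x^2/2$ and $PV/V\to1/4$. Theorem 1.1 gives

$$\rho_H=\max\{\rho_2^2,\tfrac14\}<1 .$$

**Example 2** (A rate in closed form). Keep the candidate $N(x,1)$, and for $0<\gamma\le1$ let

$$\pi(x)\propto\exp\{-(\cosh\gamma x-1)/\gamma^2\}.$$

These targets are symmetric and unimodal, with $-(\log\pi)'\ge1$ on $[1,\infty)$, and their potentials are uniformly bounded on compact sets. The drift and minorization constants in the proof of [15, Theorem 3.2] can therefore be chosen independently of $\gamma$.

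By the bounds for reversible chains in [6], $\rho_2$ stays away from one, and so does $r_*\le\rho_2$. The third term of (18) tends to one as $\gamma\downarrow0$. Hence, for all sufficiently small $\gamma$,

$$\rho_H=\tfrac12+e^{\gamma^2/2}\Phi(-\gamma),$$

where $\Phi$ is the standard normal distribution function.

## 5. Computable rates in entropy: Langevin candidates

The second candidate in Example 1 is a case of the Langevin candidate

$$y=x-h\nabla U(x)+\sqrt{2h}\,\xi,\qquad\xi\sim N(0,I_d),\qquad\pi\propto e^{-U}.\tag{19}$$

For this candidate we can bound $\eta_1$ directly, so that no prefactor appears. Qin [16] obtains a spectral gap of order $1/(\kappa d)$ at step size $1/(2Ld)$ for strongly convex $U$. We obtain the same order in entropy. The proof adapts the smoothing method that Andrieu and Power [3] use for Poincaré inequalities.

**Theorem 5.1.** *Let $U\in C^2(\mathbb R^d)$ satisfy $0\preceq\nabla^2U\preceq LI$. Suppose that, for some $0<m\le L$ and all positive locally Lipschitz $g$,*

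$$\operatorname{Ent}_\pi(g)\le\frac1{2m}\int\frac{|\nabla g|^2}g\,d\pi.\tag{20}$$

*For $0<h\le1/(L\sqrt d)$, put $a=\inf_x(1-r(x))$. Then $a\ge e^{-Lhd/2}$ and, with a universal $c>0$,*

$$H(\mu P)\le\Big(1-\frac{c\,a^2mh}{\log(e/a)}\Big)H(\mu)\quad\text{for every }\mu.\tag{21}$$

*In particular, $h=1/(Ld)$ gives $\eta_1\le1-c'/(\kappa d)$, where $\kappa=L/m$ and $c'>0$ is universal.*

The log-Sobolev inequality (20) holds when $\nabla^2U\succeq mI$ [5].

*Proof.* Write $z=y-x$ and $w=\nabla U(y)-\nabla U(x)$. The logarithm of the Hastings ratio is

$$\ell=U(x)-U(y)+\nabla U(y)\cdot z-\frac h4|w|^2-\sqrt{h/2}\;w\cdot\xi .$$

For a convex function with $L$-Lipschitz gradient, the first three terms sum to at least $|w|^2/(2L)$. Thus, whenever $h\le1/L$,

$$\ell\ge\frac{|w|^2}{4L}-\sqrt{h/2}\,|w||\xi|\ge-\frac{Lh}2|\xi|^2.\tag{22}$$

This gives $a\ge(1+Lh)^{-d/2}\ge e^{-Lhd/2}$. It also shows that $|w|\le2L\sqrt{2h}\,|\xi|$ whenever $\ell\le0$.

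As a function of $x$, $\log p(x,y)$ is the minimum of two $C^1$ functions. Its weak derivative $s_u$ in the direction of a unit vector $u$ is

$$s_u=\frac{\xi\cdot(I-h\nabla^2U(x))u}{\sqrt{2h}}\quad\text{on }\{\ell>0\},\qquad s_u=\frac{\xi\cdot u}{\sqrt{2h}}-\frac{w\cdot u}2\quad\text{on }\{\ell\le0\}.$$

In both cases $|s_u|\le(|\xi\cdot u|+2Lh|\xi|)/\sqrt{2h}$. Therefore

$$hs_u^2\le(\xi\cdot u)^2+4|\xi|^2/d.\tag{23}$$

Let $S(x,dy)=p(x,y)\,dy/(1-r(x))$, so that $S\le Q/a$. The right side of (23) is five times a convex combination of squared standard normal variables. Jensen's inequality gives

$$\int e^{hs_u^2/20}\,S(x,dy)\le\sqrt2/a .$$

Consequently the centered variable $s_u$ is sub-Gaussian under $S(x,\cdot)$, with variance proxy $v=C\log(e/a)/h$ for a universal $C\ge1$.

Let $f$ be a density bounded above and away from zero. The bound (23) justifies weak differentiation under the integral. It shows that $Sf$ is Lipschitz, with $\partial_uSf=\operatorname{Cov}_{S(x,\cdot)}(f,s_u)$ almost everywhere. The variational formula for entropy gives, for every real $t$,

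$$t\,\partial_uSf\le\operatorname{Ent}_{S(x,\cdot)}(f)+\tfrac12t^2v\,Sf .$$

Optimizing in $t$ and $u$ yields

$$\frac{|\nabla Sf|^2}{Sf}\le2v\operatorname{Ent}_{S(x,\cdot)}(f).\tag{24}$$

The measure $\tilde\pi=(1-r)\pi$ is invariant for $S$, and $a\pi\le\tilde\pi\le\pi$. The functional $\operatorname{Ent}_\nu(f)$ increases with $\nu$. So (9) gives

$$\Delta=H(f)-H(Pf)\ge\int\operatorname{Ent}_{S(x,\cdot)}(f)\,\tilde\pi(dx).$$

By the chain rule for entropy, followed by (20) and (24),

$$aH(f)\le\operatorname{Ent}_{\tilde\pi}(f)=\int\operatorname{Ent}_{S(x,\cdot)}(f)\,\tilde\pi(dx)+\operatorname{Ent}_{\tilde\pi}(Sf)\le\Delta+\frac v{ma}\Delta .$$

Since $ma\le L\le1/h\le v$, we obtain $\Delta\ge a^2mH(f)/(2v)$. Truncation and lower semicontinuity extend (21) to all $\mu$. $\square$

The order $mh$ cannot be improved. For $\pi=N(0,I_d/m)$, a linear test function gives $\rho_2\ge1-3mh/2$, and hence $\eta_1\ge1-3mh$.

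For larger steps, Theorem 1.1 converts any bound on the $L^2$ rate into a bound in entropy.

**Theorem 5.2.** *If $U\in C^2(\mathbb R^d)$, $mI\preceq\nabla^2U\preceq LI$ with $m>0$, and $0<h\le1/L$, then the Hastings chain with candidate* (19) *satisfies*

$$\rho_2^2\le\rho_H\le\max\{\rho_2,\,1-mh\}<1 .$$

*Proof.* Condition (A) holds, and (22) gives $r_*<1$. For fixed $\xi$, we have $|w|\ge m|z|\to\infty$ as $|x|\to\infty$. So (22) also shows that $r(x)\to0$.

Normalize by $\min U=0$. Smoothness and the inequality $|\nabla U|^2\ge2mU$ give

$$QU\le U-\tfrac h2|\nabla U|^2+Lhd\le(1-mh)U+Lhd .$$

Since $PU\le rU+QU$, we have $\lambda_*\le1-mh$. The chain is irreducible and aperiodic, and $r_*\le\rho_2$, so Theorem 1.1 gives the result. $\square$

## 6. Scope of the rates

Formula (4) is exact as an exponential rate, but it does not evaluate $\rho_2$. Its content is that, once the $L^2$ problem is solved, the entropy problem requires only the holding probability and the drift of one known function. The prefactor in (8) is computable, but it is exponential in the defect $b$ and may be very large in high dimension. Theorems 3.2 and 5.1 have no prefactor.

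Some tail condition in (A) is needed. If $\pi(x)$ decays like $1/(|x|\log^2|x|)$ on $\mathbb R$, the independent candidate $q=\pi$ has $\rho_H=0$, although $PV=\infty$. Candidates without a density, such as coordinatewise updates, fall outside Theorem 1.1. The results of Section 2 still apply to them, as does Theorem 4.1 when their increments are uniformly tight.

Finally, the negative results concern bounds in terms of the initial entropy alone. A Metropolis chain with a spectral gap still converges geometrically in entropy from each initial density in $L^2(\pi)$. But under the assumptions of Theorem 4.2, when (17) fails, no number of iterations guarantees any fixed fractional reduction of the entropy.
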